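\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\col}{\operatorname{col}}

\title{A Short Proof for Distributed Bayesian Nash Equilibrium Seeking\\ in Strictly Monotone Aggregative Games with Lipschitz Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Zhang, Chen and Qin on incomplete-information aggregative games with smooth convex costs, compact convex action sets and jointly connected, doubly stochastic networks. It says that a distributed gradient algorithm converges to the equilibrium of a type-discretized game, and that this limit is an $\epsilon$-Bayesian Nash equilibrium of the continuous-type game, with $\epsilon$ linear in the mesh. The printed statement needs correction. We assume two properties that the original proof uses, a Lipschitz prior density and a strictly monotone discretized pseudo-gradient, and we let the discretized game inherit its prior and aggregate from the continuous one. Examples show that neither property can be omitted. Our proof sums no error terms, so the stepsizes need only tend to zero and have infinite sum.

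\medskip
\noindent\textbf{Keywords}: aggregative games, Bayesian games, type discretization, average tracking
\end{abstract}

\section{Introduction}
In an aggregative game, a player feels the decisions of the others only through their average. On a network, this average has to be estimated while the game is being played. Koshal, Nedi\'c and Shanbhag \cite{koshal} combined projected gradient steps with average tracking and proved convergence for strictly monotone games, while \cite{belgioioso} allowed coupling constraints. In continuous time, \cite{liang} analyzed a related scheme through input-to-state stability.

When the players have continuous private types, their strategies are functions, and a finite approximation is needed as well. For instance, \cite{guo} studied polynomial approximations and \cite{huang} studied discretized types, while \cite{zerosum} bounded the discretization error in subnetwork zero-sum games. Zhang, Chen and Qin \cite{zhang} applied the method of \cite{koshal} to a Bayesian aggregative game with discretized types. Their main theorem \cite[Section 5]{zhang} states that the iterates converge to the equilibrium of the discretized game, and that this is an $O(\delta)$-Bayesian Nash equilibrium (BNE) of the original game, where $\delta$ is the mesh.

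That theorem is false as printed. Its proof infers a Lipschitz density from an atomless prior, and a strictly monotone pseudo-gradient from strictly convex costs. Neither inference is valid, so we list both properties as hypotheses, as \cite{zerosum} does for the first and \cite{koshal} for the second. Also, the uniform discrete prior in \cite{zhang} ignores correlation between types, and must be replaced by the probabilities of the cells. Section~\ref{sec_ex} shows that the conclusion fails if any one of these three corrections is left out. Remarks~\ref{rem_agg} and~\ref{rem_model} record how we read the remaining definitions.

The convergence proofs in \cite{koshal,zhang} show that the errors are \emph{summable}. They quote a geometric estimate for transition matrices, expand the tracking error as a convolution, sum it against the stepsizes, deduce that the distance to the equilibrium has a limit, and identify that limit along a subsequence. We only show that the errors \emph{tend to zero}. The contributions are as follows.

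\begin{itemize}
\item Under strict monotonicity, we prove convergence by using one consensus inequality twice and then observing that the iterates are trapped near the equilibrium. The consensus inequality is proved in full. The stepsizes no longer have to be monotone or square summable.
\item For a Lipschitz density, we obtain the $O(\delta)$ bound by redrawing the deviating player's type inside its cell. This covers both of the inequivalent formulas for the expected cost given in \cite{zhang}. We need neither limits of best responses nor the existence of an exact BNE.
\end{itemize}

Beyond elementary analysis and probability, the only result quoted is Brouwer's fixed point theorem. The individual tools are known. Contraction of the diameter under averaging is classical \cite{tsitsiklis}, and consensus under vanishing perturbations appears in \cite{nedic}. The trapping argument comes from the subgradient method \cite{shor}; see \cite{zhou} for last-iterate convergence in games under a condition like \eqref{eq_psi} below. Wang and Ren \cite{wang} removed square summability in distributed optimization. Finally, redrawing a type is a probabilistic form of the cell averaging of the density in \cite{zhang}.

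Section~\ref{sec_pre} fixes notation and Section~\ref{sec_form} describes the game. Section~\ref{sec_dis} bounds the discretization error, and Section~\ref{sec_alg} proves the main theorem. Section~\ref{sec_ex} gives the counterexamples, which the proof does not use, and Section~\ref{sec_con} concludes.

\section{Preliminaries}\label{sec_pre}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, use $\col$ for stacking vectors, and let the subscript $-i$ delete the $i$-th component. Vectors in $\R^d$ carry the Euclidean norm. Random variables that agree almost surely are identified.

\subsection{Convex analysis}
Let $C\subseteq\R^d$ be nonempty, compact and convex. The projection $\Pi_C$ is nonexpansive, and $x=\Pi_C(x-g)$ holds if and only if $x\in C$ and $\langle g,y-x\rangle\ge0$ for all $y\in C$. A map $\Phi:C\to\R^d$ is \emph{strictly monotone} if $\langle\Phi(x)-\Phi(y),x-y\rangle>0$ whenever $x\ne y$. Brouwer's theorem states that every continuous map $C\to C$ has a fixed point.

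\subsection{Graph theory}
The graph of a nonnegative $n\times n$ matrix $W$ has an edge from $j$ to $i$ when $[W]_{ij}>0$. For a normed space $V$ and $v\in V^n$, put
\[
(Wv)_i=\sum_{j=1}^n[W]_{ij}v_j,\qquad \Delta(v)=\max_{i,j}\|v_i-v_j\|.
\]
The seminorm $\Delta(v)$ is the diameter of the convex hull of $v_1,\dots,v_n$. Hence $\Delta(Wv)\le\Delta(v)$ if the rows of $W$ sum to one.

\section{Problem Formulation}\label{sec_form}
The game $G$ has players $i\in[n]$, $n\ge2$. Player $i$ observes a type $\theta_i$ in a common compact interval, which we rescale to $[0,1]$. It has an action set $X_i\subseteq\R^m$ and a cost $f_i(x,y,s)$, where $x\in\R^m$ is its action, $y\in\R^m$ the aggregate and $s$ its type. Its strategy set $\Sigma_i$ consists of the measurable maps $[0,1]\to X_i$.

Let $S$ be either the type vector $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$, which we call the \emph{realized case}, or the average type $\tilde\theta=\frac1n\sum_j\theta_j$, which we call the \emph{conditional case}. The aggregate and the expected costs of a profile $\sigma$ are
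\[
H(\sigma)=\frac1n\sum_{j=1}^n h_j(\sigma_j),\qquad h_j(\sigma_j)=\E[\sigma_j(\theta_j)\mid S],\qquad
J_i(\sigma)=\E f_i(\sigma_i(\theta_i),H(\sigma),\theta_i).
\]

\begin{remark}\label{rem_agg}
In \cite{zhang} the aggregate is introduced by conditioning on $\tilde\theta$, while the discrete costs and the error estimates are written with the realized actions. The two versions give different games in general, so we treat both.
\end{remark}

\begin{definition}
A profile $\sigma$ is an \emph{$\epsilon$-BNE} of $G$ if $J_i(\sigma)\le J_i(\tau,\sigma_{-i})+\epsilon$ for all $i$ and all $\tau\in\Sigma_i$.
\end{definition}

Put $Y=\frac1n(X_1+\dots+X_n)$. The first two assumptions correspond to those of \cite{zhang}.

\begin{assumption}\label{ass_game}
For every $i$:
\begin{itemize}
\item[(i)] $X_i$ is nonempty, compact and convex;
\item[(ii)] $\boldsymbol\theta$ has a density $p$ whose $i$-th marginal is positive almost everywhere on $[0,1]$;
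\item[(iii)] on $X_i\times\R^m\times[0,1]$, the cost $f_i$ is convex in $x$ and $L_\theta$-Lipschitz in $s$;
\item[(iv)] $f_i$ is continuously differentiable in $(x,y)$, and $\|\nabla_yf_i\|\le L_y$ on $X_i\times Y\times[0,1]$.
\end{itemize}
\end{assumption}

In \cite{zhang}, smoothness is phrased as a Lipschitz gradient for the expected cost of each type, which at constant strategies is $f_i$ itself. We phrase it for $f_i$. A gradient that is Lipschitz in $(x,y)$, uniformly in $s$, gives (iv) by (iii) and Taylor's formula. Note that $H(\sigma)\in Y$ almost surely. Fix constants $M$ and $R$ such that, for all $i$, $|f_i|\le M$ on $X_i\times Y\times[0,1]$ and $\|x\|\le R$ on $X_i$.

\begin{assumption}\label{ass_graph}
The communication matrices $W(t)$, $t\ge0$, are doubly stochastic with positive diagonals, and their positive entries are at least $\eta\in(0,1)$. For some integer $B\ge0$ and every $t$, the union of the graphs of $W(t),\dots,W(t+B)$ is strongly connected.
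\end{assumption}

The next assumption is the first of the two properties used in the proofs of \cite{zhang}.

\begin{assumption}\label{ass_lip}
The density $p$ is $L_p$-Lipschitz on $[0,1]^n$.
\end{assumption}

Connectivity enters only through the following lemma.

\begin{lemma}\label{lem_cons}
Under Assumption~\ref{ass_graph}, there is a constant $K$ such that every sequence $v^{t+1}=W(t)v^t+d^t$ in $V^n$ satisfies
\[
\limsup_{t\to\infty}\Delta(v^t)\le K\limsup_{t\to\infty}\Delta(d^t).
\]
\end{lemma}

\begin{proof}
Let $T=n(B+1)$ and $\lambda=\eta^T$. Start at node $1$ at time $t$ and follow one edge per time step. The set of reachable nodes never shrinks, because of the self-loops, and it grows in every $B+1$ steps until it is $[n]$. So all entries in the first column of $A=W(t+T-1)\cdots W(t)$ are at least $\lambda$. Thus $(Av)_i=\lambda v_1+(1-\lambda)v_i'$ with $v_i'$ in the convex hull of $v_1,\dots,v_n$, and $\Delta(Av)\le(1-\lambda)\Delta(v)$. Since no $W(l)$ increases $\Delta$,
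\[
\Delta(v^{t+T})\le(1-\lambda)\Delta(v^t)+\Delta(d^t)+\dots+\Delta(d^{t+T-1}).
\]
Iterating along each residue class modulo $T$ gives the claim with $K=T/\lambda$.
\end{proof}

\section{Discretization}\label{sec_dis}
In this section we define the discretized game and show that its equilibria are approximate equilibria of $G$.

Let $0=\theta_i^0<\dots<\theta_i^N=1$ be the quantiles given by $\Pr(\theta_i\le\theta_i^k)=k/N$. The \emph{cells} of player $i$ are the intervals $(\theta_i^{k-1},\theta_i^k]$, with $0$ added to the first. Let $\hat\theta_i$ be the right endpoint of the cell containing $\theta_i$. The mesh
\[
\delta=\max_{i\in[n]}\max_{k\in[N]}(\theta_i^k-\theta_i^{k-1})
\]
tends to zero as $N\to\infty$, by Assumption~\ref{ass_game}(ii).

A \emph{step strategy} is one that is constant on each cell. We identify the set $\hat\Sigma_i$ of step strategies with $X_i^N\subseteq\R^{Nm}$ and put $\hat\Sigma=\prod_i\hat\Sigma_i$. For any profile $\sigma$, step or not, define
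\begin{equation}\label{eq_round}
\hat J_i(\sigma)=\E f_i(\sigma_i(\theta_i),H(\sigma),\hat\theta_i),\qquad\text{so that}\qquad|\hat J_i(\sigma)-J_i(\sigma)|\le L_\theta\delta.
\end{equation}

\begin{definition}
The discretized game $\hat G$ has strategy sets $\hat\Sigma_i$ and costs $\hat J_i$. A \emph{DBNE} is a profile $\sigma^*\in\hat\Sigma$ with $\hat J_i(\sigma^*)\le\hat J_i(\tau,\sigma^*_{-i})$ for all $i$ and all $\tau\in\hat\Sigma_i$.
\end{definition}

\begin{remark}\label{rem_model}
The prior of $\hat G$ is the law of $(\hat\theta_1,\dots,\hat\theta_n)$, as in \cite{zerosum}. For independent types it is the uniform prior $N^{-n}$ of \cite{zhang}. That paper asserts that its discrete aggregate agrees with the aggregate in $G$ of the corresponding step strategies; we take this as the definition. We scale $h_j$ so that the aggregate is their average rather than their sum, because the average is what the algorithm tracks. In the realized case, minimizing $\hat J_i$ is the same as minimizing separately at each discrete type, as in \cite{zhang}. In the conditional case, a DBNE refers to the overall expected cost, just as an $\epsilon$-BNE does.
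\end{remark}

Fix a player $i$ and redraw its type inside its cell. That is, take $r$ uniform on $(0,1]$ and independent of $\boldsymbol\theta$, and set
\[
\xi=\theta_i^{k-1}+r(\theta_i^k-\theta_i^{k-1})\qquad\text{when }\hat\theta_i=\theta_i^k.
\]

\begin{lemma}\label{lem_redraw}
Let Assumptions~\ref{ass_game} and~\ref{ass_lip} hold, let $Z$ be $\theta_{-i}$ or $\tilde\theta$, and put $\Lambda=2L_p+2\max p$. For every bounded measurable $\phi$,
\[
|\E\phi(\theta_i,Z)-\E\phi(\xi,Z)|\le\Lambda\delta\sup|\phi|.
\]
\end{lemma}

\begin{proof}
The variable $Z$ is a function of $Z'=\theta_{-i}+\theta_ie$, where $e=0$ or $e=(1,0,\dots,0)$, respectively. The pair $(\theta_i,Z')$ has density $q(s,z)=p(s,z-se)$, where the $i$-th argument is written first and $p=0$ outside $[0,1]^n$. For $s,s'\in[0,1]$, the functions $q(s,\cdot)$ and $q(s',\cdot)$ live on two unit cubes. They differ by at most $2L_p|s-s'|$ on the intersection, and the symmetric difference has volume at most $2|s-s'|$. Hence $\int|q(s,z)-q(s',z)|\,dz\le\Lambda|s-s'|$. The density of $(\xi,Z')$ at $(s,z)$ is the average of $q(s',z)$ over $s'$ in the cell of $s$, so it is within $\Lambda\delta$ of $q$ in $L^1$.
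\end{proof}

After redrawing, any deviation becomes a mixture of step strategies, and no step strategy is profitable at a DBNE. This gives the error bound.

\begin{theorem}\label{thm_bne}
Under Assumptions~\ref{ass_game} and~\ref{ass_lip}, every DBNE $\sigma^*$ of $\hat G$ is an $\epsilon$-BNE of $G$ with
\[
\epsilon=\big(2L_\theta+(M+L_yR)\Lambda\big)\delta.
\]
\end{theorem}

\begin{proof}
Fix $i$ and $\tau\in\Sigma_i$. By \eqref{eq_round}, it suffices to show that
$\hat J_i(\sigma^*)\le\hat J_i(\tau,\sigma_{-i}^*)+(M+L_yR)\Lambda\delta$.
For each value of $r$ we have $\tau(\xi)=\tau_r(\theta_i)$ with $\tau_r\in\hat\Sigma_i$. Also, replacing $\theta_i$ by $\xi$ leaves $\hat\theta_i$ unchanged.

In the realized case, the DBNE property and Lemma~\ref{lem_redraw} with $Z=\theta_{-i}$ give
\[
\hat J_i(\sigma^*)\le\int_0^1\hat J_i(\tau_r,\sigma^*_{-i})\,dr\le\hat J_i(\tau,\sigma^*_{-i})+M\Lambda\delta.
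\]

In the conditional case, let $\bar\tau=\int_0^1\tau_r\,dr\in\hat\Sigma_i$. The aggregates $a=H(\tau,\sigma_{-i}^*)$ and $\bar a=H(\bar\tau,\sigma_{-i}^*)$ are functions of $\tilde\theta$. The DBNE property, Jensen's inequality in $r$, and Lemma~\ref{lem_redraw} with $Z=\tilde\theta$ give
\[
\hat J_i(\sigma^*)\le\E f_i(\bar\tau(\theta_i),\bar a,\hat\theta_i)\le\E f_i(\tau(\xi),\bar a,\hat\theta_i)\le\E f_i(\tau(\theta_i),\bar a,\hat\theta_i)+M\Lambda\delta.
\]
The last expectation is at most $\hat J_i(\tau,\sigma_{-i}^*)+L_y\E\|a-\bar a\|$. Let $\omega(\tilde\theta)$ be the unit vector along $a-\bar a$, or zero where $a=\bar a$. By the same lemma,
\[
\E\|a-\bar a\|=\tfrac1n\E\big\langle\omega(\tilde\theta),\tau(\theta_i)-\tau(\xi)\big\rangle\le R\Lambda\delta.\qedhere
\]
\end{proof}

\begin{remark}
For independent types in the realized case, Assumption~\ref{ass_lip} is not needed. When $\hat\theta_i=\theta_i^k$, let $\xi$ instead be the $(k-1+r)/N$-quantile of $\theta_i$. Then $(\xi,\theta_{-i})$ has the same law as $(\theta_i,\theta_{-i})$, so only the rounding error remains. Since $\E|\hat\theta_i-\theta_i|\le1/N\le\delta$, we get $\epsilon=2L_\theta/N$.
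\end{remark}

\section{Distributed algorithm}\label{sec_alg}
In this section we recall the algorithm of \cite{zhang} and prove the main theorem.

Let $V$ be the linear span of the random vectors $h_j(\sigma_j)$ with $j\in[n]$ and $\sigma_j\in\hat\Sigma_j$, with the essential supremum norm. Its dimension is at most $nNm$. For $\sigma_i\in\hat\Sigma_i$ and an estimate $u\in V$ of the aggregate, put
\[
F_i(\sigma_i,u,\theta_i^k)=\E\Big[\nabla_xf_i+\tfrac1n\E[\nabla_yf_i\mid S]\ \Big|\ \hat\theta_i=\theta_i^k\Big],\qquad
g_i(\sigma_i,u)=\frac1N\col\big(F_i(\sigma_i,u,\theta_i^k)\big)_{k\in[N]},
\]
where the derivatives are evaluated at $(\sigma_i(\theta_i),u,\hat\theta_i)$. Since $\hat\theta_i$ takes finitely many values, $g_i$ is continuous on $\hat\Sigma_i\times V$. By the chain rule, $g_i(\sigma_i,H(\sigma))$ is the gradient of $\hat J_i$ with respect to $\sigma_i\in\R^{Nm}$. So the pseudo-gradient of $\hat G$ is
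\[
\Phi(\sigma)=\col\big(g_i(\sigma_i,H(\sigma))\big)_{i\in[n]}.
\]
The second property used in the proofs of \cite{zhang} is the following.

\begin{assumption}\label{ass_mon}
The map $\Phi$ is strictly monotone on $\hat\Sigma$.
\end{assumption}

\begin{algorithm}[ht]
\caption{Projected gradient steps with aggregate tracking \cite{koshal,zhang}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization}: each player $i$ picks $\sigma_i^0\in\hat\Sigma_i$ and sets $v_i^0=h_i(\sigma_i^0)$.
\STATE \textbf{Iteration}: for $t=0,1,\dots$, each player $i$ computes
\begin{align*}
u_i^t&=\textstyle\sum_j[W(t)]_{ij}v_j^t, & g_i^t&=g_i(\sigma_i^t,u_i^t),\\
\sigma_i^{t+1}&=\Pi_{\hat\Sigma_i}(\sigma_i^t-\alpha(t)g_i^t), & v_i^{t+1}&=u_i^t+h_i(\sigma_i^{t+1})-h_i(\sigma_i^t).
\end{align*}
\end{algorithmic}
\end{algorithm}

We require only that
\begin{equation}\label{eq_step}
\alpha(t)>0,\qquad\alpha(t)\to0,\qquad\sum_t\alpha(t)=\infty.
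\end{equation}
This includes the non-increasing, square-summable stepsizes allowed in \cite{koshal,zhang}.

\begin{theorem}\label{thm_main}
Under Assumptions~\ref{ass_game}, \ref{ass_graph} and~\ref{ass_mon}, the game $\hat G$ has a unique DBNE $\sigma^*$, and Algorithm~\ref{alg} with stepsizes \eqref{eq_step} satisfies $\sigma^t\to\sigma^*$. If Assumption~\ref{ass_lip} also holds, then $\sigma^*$ is an $\epsilon$-BNE of $G$ with
\[
\epsilon=\big(2L_\theta+(M+L_yR)\Lambda\big)\max_{i\in[n]}\max_{k\in[N]}(\theta_i^k-\theta_i^{k-1}),
\]
where the constant does not depend on $N$.
\end{theorem}

\begin{proof}
\emph{The equilibrium.} By Brouwer's theorem, $\sigma\mapsto\Pi_{\hat\Sigma}(\sigma-\Phi(\sigma))$ has a fixed point $\sigma^*$, that is,
\begin{equation}\label{eq_vi}
\langle\Phi(\sigma^*),\sigma-\sigma^*\rangle\ge0\qquad\text{for all }\sigma\in\hat\Sigma.
\end{equation}
Monotonicity makes each $\hat J_i$ convex in $\sigma_i\in\hat\Sigma_i$, so the solutions of \eqref{eq_vi} are exactly the DBNEs. Strict monotonicity and \eqref{eq_vi} give
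\begin{equation}\label{eq_psi}
\psi(\sigma):=\langle\Phi(\sigma),\sigma-\sigma^*\rangle>0\qquad\text{for all }\sigma\in\hat\Sigma\setminus\{\sigma^*\},
\end{equation}
which also excludes any other solution.

\emph{The gradient error tends to zero.} We have $v^{t+1}=W(t)v^t+d^t$ with $d_i^t=h_i(\sigma_i^{t+1})-h_i(\sigma_i^t)$. The columns of $W(t)$ sum to one, so $\frac1n\sum_iv_i^t=H(\sigma^t)$ by induction. Thus $u_i^t$ and $H(\sigma^t)$ both lie in the convex hull of $v_1^t,\dots,v_n^t$, and
\[
\|u_i^t-H(\sigma^t)\|\le\Delta(v^t).
\]
Since $\hat\Sigma$ is compact, $d^t$ is bounded. By Lemma~\ref{lem_cons}, so is $\Delta(v^t)$, and hence so are $u_i^t$ and $g^t=\col(g_i^t)$. Therefore
\[
\|\sigma^{t+1}-\sigma^t\|\le\alpha(t)\|g^t\|\to0.
\]
Now $d^t\to0$, and a second use of Lemma~\ref{lem_cons} gives $\Delta(v^t)\to0$. As $g_i$ is uniformly continuous on compact sets, $g^t-\Phi(\sigma^t)\to0$.

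\emph{The iterates are trapped.} By nonexpansiveness of the projection and the previous step,
\[
\|\sigma^{t+1}-\sigma^*\|^2\le\|\sigma^t-\sigma^*-\alpha(t)g^t\|^2=\|\sigma^t-\sigma^*\|^2-2\alpha(t)\big(\psi(\sigma^t)+o(1)\big).
\]
Let $U$ be the open ball of radius $\rho>0$ about $\sigma^*$. By \eqref{eq_psi} and compactness, $\psi\ge c$ on $\hat\Sigma\setminus U$ for some $c>0$. So from some time $t_0$ on, every step has length at most $\rho$, and every step from outside $U$ lowers the squared distance to $\sigma^*$ by at least $c\alpha(t)$. Since $\sum_t\alpha(t)=\infty$, some iterate after $t_0$ lies in $U$. All later iterates stay within $2\rho$ of $\sigma^*$, because a step from inside $U$ has length at most $\rho$ and a step from outside moves closer. As $\rho$ is arbitrary, $\sigma^t\to\sigma^*$.

The last assertion is Theorem~\ref{thm_bne}.
\end{proof}

\begin{remark}
The formulas for $h_i$ and $g_i$ enter the proof of convergence to the solution of \eqref{eq_vi} only through the linearity of $h_i$, the continuity of $g_i$ and Assumption~\ref{ass_mon}. That proof therefore applies unchanged to any other discrete prior or discrete aggregate with these three properties.
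\end{remark}

\section{Examples}\label{sec_ex}
The following examples justify the three corrections named in the introduction. Both satisfy Assumption~\ref{ass_game} with costs strictly convex in $x\in X_i$, and both work for either choice of $S$.

\begin{example}[Monotonicity cannot be omitted]
Let $n=m=2$ and $p\equiv1$. Let each $X_i$ be the closed unit disc, let $Q$ be the rotation by $\pi/2$, and set
\[
f_i(x,y,s)=\tfrac32\|x\|^2+2\langle x,Qy-y\rangle.
\]
The expected cost is strictly convex even when a player's effect on the aggregate is counted: its quadratic part in $\sigma_i$ is $\frac32\E\|\sigma_i(\theta_i)\|^2-\E\|h_i(\sigma_i)\|^2\ge\frac12\E\|\sigma_i(\theta_i)\|^2$.

If all actions and estimates equal a constant $z$, then $F_i=3z+2(Qz-z)-(Qz+z)=Qz$. Start both players at the same constant unit vector $z^0$. By induction, all actions and estimates at time $t$ equal a unit vector $z^t$, and $z^{t+1}$ is the projection of $z^t-\alpha(t)Qz^t/N$ onto the disc. Each step is a clockwise rotation by $\arctan(\alpha(t)/N)$. Under \eqref{eq_step} these angles tend to zero and have infinite sum, so the iterates do not converge.
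\end{example}

\begin{example}[The prior matters]
Let $n=3$, $m=2$, $X_1=X_2=[0,1]\times\{0\}$ and $X_3=\{0\}\times[0,1]$. With superscripts denoting coordinates, set
\[
f_1=f_2=(x^{(1)}-s)^2,\qquad f_3=(x^{(2)}-y^{(1)})^2,\qquad p(\boldsymbol\theta)=1+\tfrac13\sum_{i<j}w(\theta_i)w(\theta_j),
\]
where $|w|\le1$ and $\int_0^1w=0$. We identify each action with its free coordinate. The marginals are uniform, so $\delta=1/N$. Assumption~\ref{ass_mon} holds: for step profiles $\sigma\ne\sigma'$ and $\nu_j=\|\sigma_j-\sigma_j'\|_{L^2}$,
\[
\langle\Phi(\sigma)-\Phi(\sigma'),\sigma-\sigma'\rangle\ge2(\nu_1^2+\nu_2^2+\nu_3^2)-\tfrac23\nu_3(\nu_1+\nu_2)>0.
\]

At the DBNE, players $1$ and $2$ play their rounded types. So $H^{(1)}$, which player $3$ cannot affect, is within $1/N$ of $\frac13\E[\theta_1+\theta_2\mid S]$. The latter is $\frac13(\theta_1+\theta_2)$ in the realized case and, by symmetry, $\frac29(\theta_1+\theta_2+\theta_3)$ in the conditional case. With $\beta=\int_0^1sw(s)\,ds$, we have $\E[\theta_1+\theta_2\mid\theta_3=s]=1+\frac23\beta w(s)$. Hence the best response of player $3$ in $G$ is
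\[
b(s)=\E[H^{(1)}\mid\theta_3=s]=\ell(s)+\gamma\beta w(s)+O(1/N),
\]
uniformly in $s$, where $(\ell(s),\gamma)=(\frac13,\frac29)$ or $(\frac29(1+s),\frac4{27})$, respectively. By switching to $b$, player $3$ gains exactly $\|\sigma_3^*-b\|_{L^2}^2$.

(a) \emph{A continuous density is not enough.} Take $w(s)=\frac12\sum_{j\ge1}j^{-2}\sin(2^{j+1}\pi s)$, for which $\beta<0$. For $N=2^j$, the function $\sin(2\pi Ns)$ is orthogonal to every step strategy, while its inner product with $b$ is $\gamma\beta/(4j^2)+O(1/N)$. For large $j$ the gain is therefore at least a positive constant times $(\log N)^{-4}$, which is not $O(\delta)$.

(b) \emph{The uniform discrete prior fails, even for smooth densities.} If the discretized game is built from the prior $N^{-n}$, then it and its equilibrium do not depend on $w$, and players $1$ and $2$ still play their rounded types. But the best responses $b$ for $w=0$ and for $w(s)=\sin2\pi s$ stay a fixed distance apart in $L^2$ as $N\to\infty$. For at least one of these two densities, the gain does not tend to zero.
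\end{example}

\section{Conclusion}\label{sec_con}
We proved the theorem of \cite{zhang} in corrected form, for a Lipschitz density, a strictly monotone pseudo-gradient, and a discretized game that inherits its prior and aggregate from $G$. Redrawing one type gives the error bound. Convergence follows from the fact that the tracking error vanishes, with no estimate of its rate, and so holds for all positive vanishing stepsizes with infinite sum.

\end{document}
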